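\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\renewcommand{\epsilon}{\varepsilon}

\title{The Query Complexity of Quantum Composite Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, the quantum query complexity of composite hypothesis testing for one-parameter trigonometrically linear unitaries. Liu and Wang (NeurIPS 2026) gave a lower bound in terms of the measure of the alternative set, assuming that it fills three quarters of the circle. We prove matching upper and lower bounds for every such unitary family, any finite number of arbitrary hypothesis sets, and any pointwise error tolerance in $[0,1/3]$. The answer is a finite form of the Beurling--Malliavin density. Its consequences include the following.
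\begin{itemize}
\item For alternatives of positive logarithmic capacity, a factor $\log(1/\delta)$ is necessary at error $\delta$, even when the measure is zero.
\item For two intervals of radius $\eta$ with centers $\epsilon$ apart, the confidence costs $\log(1/\delta)/(\epsilon\log(\epsilon/\eta))$ phase queries.
\item For discrete alternatives, every exponent in $[0,1)$ occurs as the power of $\log(1/\delta)$, including the exponent $1/2$ known from quantum search.
\end{itemize}
\end{abstract}

\section{Introduction}

In composite hypothesis testing, an unknown parameter lies in one of several known sets, and we must find out which. When the parameter is accessed through a quantum oracle, the cost of reaching error probability $\delta$ depends strongly on the shape of these sets. Two fixed unitaries can be told apart without error \cite{Aci01}. Searching $M$ items takes $\Theta(\min\{M,\sqrt{M\log(1/\delta)}\})$ queries \cite{BCWZ99}. Separating the phase $0$ from all phases at distance at least $\epsilon$ takes $\Theta(\log(1/\delta)/\epsilon)$ queries \cite{MdW23}.

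Liu and Wang \cite{LW26} turned the last example into a general tool. Call a family of unitaries \emph{trigonometrically linear} if
\[
U(\theta)=U_{-1}e^{-i\theta}+U_0+U_1e^{i\theta},\qquad \theta\in\T=\R/2\pi\mathbb Z .
\]
Their main theorem says that if $S=\T\setminus\Theta_1$ has measure $|S|\le\pi/2$, then testing $\theta\in\Theta_0$ against $\theta\in\Theta_1$ with error $\delta<1/2$ needs
\begin{equation}\label{eq:LW}
T\ge\frac1{8|S|}\log\frac{1-\delta}{\delta}
\end{equation}
queries. This bound does not apply to small or discrete alternatives, and it ignores the position of $\Theta_0$. As its authors point out, it also cannot account for a factor $\sqrt{\log(1/\delta)}$.

In this paper, we replace \eqref{eq:LW} by a bound that is \emph{tight on every instance}.

\subsection{Main results}

We allow more than two hypotheses, and we let the permitted error vary with the parameter.

\begin{definition}[Composite hypothesis testing]
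Let $k\ge2$, and let $\Theta_0,\dots,\Theta_{k-1}\subseteq\T$ be nonempty disjoint sets with union $\Theta_*$. Let $\delta\colon\Theta_*\to[0,1/3]$ be any function. A \emph{test} is a quantum algorithm that queries $U(\theta)$ and, whenever $\theta\in\Theta_b$, outputs $b$ with probability at least $1-\delta(\theta)$. We write $Q$ for the least number of queries of a test, and $Q=\infty$ if there is no test.
\end{definition}

Let $d$ be the arc-length distance on $\T$. An \emph{arc} is an interval $I\subset\T$, with or without its endpoints, of length $0<|I|\le\pi$.

\begin{definition}[Testing density]
For $E\subseteq\Theta_*$ and an arc $I$, let $N_E(I)$ be the least $m\ge0$ for which there are points $a_1,\dots,a_m\in\overline I$, not necessarily distinct, such that
\begin{equation}\label{eq:N}
\prod_{j=1}^m\frac{d(\theta,a_j)}{|I|}\le\delta(\theta)\qquad\text{for all }\theta\in E\cap I .
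\end{equation}
Put $N_E(I)=\infty$ if there is no such $m$. A finite family $\mathcal I$ of disjoint arcs is \emph{long at} $x\in\T$ if
\[
\sum_{I\in\mathcal I}\Bigl(\frac{|I|}{|I|+d(x,I)}\Bigr)^2\ge\frac14 .
\]
With $E_b=\Theta_*\setminus\Theta_b$, define
\[
\lambda(x,E)=\sup_{\mathcal I\text{ long at }x}\ \min_{I\in\mathcal I}\frac{N_E(I)}{|I|},
\qquad
\Lambda=\max_b\sup_{x\in\Theta_b}\lambda(x,E_b).
\]
\end{definition}

Thus $N_E(I)$ counts the points of $E$ in $I$ at resolution $\delta$. When $\delta\equiv0$, it is exactly the cardinality of $E\cap I$.

\begin{theorem}[Query complexity of composite hypothesis testing]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $U$ be any nonconstant trigonometrically linear unitary family, and put $\gamma=\max\{\|U_{-1}\|,\|U_1\|\}\in(0,1]$. Then, for all $k$, all hypothesis sets and all $\delta\colon\Theta_*\to[0,1/3]$,
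\[
c\,\frac{\Lambda}{\gamma}\le Q\le C\,\frac{\Lambda}{\gamma}.
\]
In particular, a test exists if and only if $\Lambda<\infty$.
\end{theorem}

The sets need not be measurable, and the oracle enters only through $\gamma$. A phase gate composed with fixed unitaries, as in all applications of \cite{LW26}, has $\gamma=1$.

\paragraph{Relation to Liu and Wang.}
For $\delta\le1/3$, a single arc in the definition of $\Lambda$ gives \eqref{eq:LW} up to a constant factor, with an extra gain of $1/\gamma$ (Section~\ref{sec:cap}). We do not optimize constants. The proof of \eqref{eq:LW} follows Mande and de Wolf \cite{MdW23} in combining the polynomial method \cite{BBC01} with a Remez inequality. Liu, Li and Lui \cite{LLL26} use this method for a point against a short interval with asymmetric errors, and Hu, Hu and Zhou \cite{HHZ26} use it for sequential tests. The sharp Remez inequality is due to Tikhonov and Yuditskii \cite{TY20}, and there are versions based on capacity \cite{And06} and covering numbers \cite{Yom11}. These tools give lower bounds. On the constructive side, locally constant functions on unions of segments are approximated in \cite{MR23}. To our knowledge, matching bounds for general hypothesis sets were not known.

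\subsection{Applications}

Table~\ref{tab} lists the consequences that we work out. Unless stated otherwise, they concern two hypotheses and a constant function $\delta$.

\begin{table}[htb]
\centering\small
\caption{Query bounds for $\gamma=1$. None of the hard families below needs an alternative set of large measure.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}ll@{}}
\toprule
Problem & This paper\\
\midrule
Arbitrary hypothesis sets & $\Theta(\Lambda)$\\
$0$ against the middle-thirds Cantor set in $[\epsilon,2\epsilon]$ & $\Omega(\log(1/\delta)/\epsilon)$\\
$[-\eta,\eta]$ against $[\epsilon-\eta,\epsilon+\eta]$ & $\Theta\bigl(\epsilon^{-1}(1+\log(1/\delta)/\log(\epsilon/\eta))\bigr)$\\
$0$ against $\{(j/M)^a:1\le j\le M\}$ & $\Theta_a\bigl(M^a\min\{M,\log(1/\delta)\}^{1-a}\bigr)$\\
$\ell_2$-closeness, probabilities in $\frac1M\mathbb Z$ & $\Omega(\min\{M,\log(1/\delta)/\epsilon\})$\\
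\bottomrule
\end{tabular}
\end{table}

\paragraph{Thin alternatives.}
Logarithmic capacity, written $\capa$, is already enough to force a logarithmic dependence on the error.

\begin{corollary}\label{cor:cap}
If an arc $I$ meets $\Theta_0$ and $\kappa=\capa(\overline{\Theta_1\cap I})>0$, then
\[
Q=\Omega\Bigl(\frac{\log(1/\delta)}{\gamma|I|\log(|I|/\kappa)}\Bigr).
\]
This holds even if error $1/3$ is allowed on $\Theta_0$.
\end{corollary}

\paragraph{Tolerant phase discrimination.}
The next bound connects exact discrimination of two unitaries ($\eta\to0$) with the regime of phase estimation ($\eta=\epsilon/4$).

\begin{corollary}\label{cor:tol}
Let $0<4\eta\le\epsilon\le1$, $\Theta_0=[-\eta,\eta]$ and $\Theta_1=[\epsilon-\eta,\epsilon+\eta]$. Then
\[
Q=\Theta\Bigl(\frac1{\gamma\epsilon}\Bigl(1+\frac{\log(1/\delta)}{\log(\epsilon/\eta)}\Bigr)\Bigr).
\]
\end{corollary}

\paragraph{Sub-logarithmic dependence on the error.}
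Liu and Wang ask which problems admit cheaper error reduction than repetition. Theorem~\ref{thm:main} decides this, up to constants, for every problem in their framework. A whole scale of behaviors appears.

\begin{corollary}\label{cor:pow}
Fix $a\in(0,1]$. For $\Theta_0=\{0\}$ and $\Theta_1=\{(j/M)^a:1\le j\le M\}$,
\[
Q=\Theta_a\bigl(\gamma^{-1}M^a\min\{M,\log(1/\delta)\}^{1-a}\bigr).
\]
\end{corollary}

For $a=1$ the error plays no role. For $a=1/2$ the phases near zero are spaced like the Grover angles $2\arcsin\sqrt{j/M}$, and we obtain the same expression as for search \cite{BCWZ99}. Our statement concerns the one-parameter oracle, whereas theirs concerns bit queries.

\paragraph{Further applications.}
We show that the $\ell_2$-closeness lower bound of \cite{LW26} persists for distributions of finite precision (Section~\ref{sec:l2}). We also show that every composite problem is as hard as its hardest subproblem with a simple null hypothesis, and no harder up to a constant (Section~\ref{sec:struct}).

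\subsection{Techniques}

\paragraph{From a test to the density.}
If an output probability is at most $\delta$ on $E$, then it is exponentially small throughout any arc where $N_E(I)/|I|$ is much larger than $\gamma T$. A logarithmic integral shows that these arcs cannot form a long family at a point where the probability is large. Long families and their link to logarithmic integrals come from the work of Beurling and Malliavin \cite{BM62,BM67}. That theory concerns behavior at infinity on the real line, although a uniform version of its multiplier theorem appears in \cite{BD18}. Here we need uniform constants, values close to both $0$ and $1$, and a probability distribution at every phase.

\paragraph{From the density to a test.}
We cut the circle in each gap between two different hypotheses. For each cut, we construct a bounded polynomial that equals $1$ there and is $O(\delta)$ on $\Theta_*$. It is obtained from a rational function whose zeros come from \eqref{eq:N}. To place the poles, we adapt Nazarov's idea of attaching tails to intervals \cite{MNH06}. An interpolation formula, in the spirit of the Beurling--Selberg construction of Holt and Vaaler \cite{HV96}, then turns each polynomial into an approximate jump. Finally, we add up the jumps and implement the sum with the standard peeling argument of quantum signal processing \cite{Haa19,MW24}.

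\subsection{Discussion}

Theorem~\ref{thm:main} reduces one-parameter testing to a geometric computation. Three questions are left open. First, our constants are far apart, and we do not know the exact error exponent of a general instance. Second, we count queries in the worst case, so we do not characterize the expected cost studied in \cite{LLL26,HHZ26}. Third, the multi-parameter problem raised in \cite{LW26} is not addressed. Both halves of our proof factor polynomials in one variable.

\section{Preliminaries}

We use the query model of \cite{LW26}. An algorithm alternates fixed unitaries with calls to $U(\theta)$, $U(\theta)^\dagger$ or their controlled versions, and then measures. Logarithms are natural unless a base is given. Implied constants are absolute unless they carry a subscript.

Besides the maximum principle and Harnack's inequality, we use the following classical facts; see \cite{DL93,BE95,Ran95}.
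\begin{itemize}
\item \emph{Bernstein.} A trigonometric polynomial $g$ of degree $m$ satisfies $\|g'\|_\infty\le m\|g\|_\infty$. Taking inner products extends this to vector-valued $g$.
\item \emph{Jackson.} A $\nu$-Lipschitz function $\T\to\mathbb C$ is within $O(\nu/m)$, uniformly, of a trigonometric polynomial of degree at most $m$.
\item \emph{Fej\'er--Riesz.} A nonnegative trigonometric polynomial of degree $m$ equals $|P(e^{i\theta})|^2$ for a polynomial $P$ of degree at most $m$.
\item \emph{Capacity.} For compact $K\subset\R$ we have $\capa K\ge|K|/4$, with equality for intervals. A monic polynomial $p$ of degree $m$ satisfies $\max_K|p|\ge(\capa K)^m$. Subsets of an arc are viewed as subsets of $\R$.
\end{itemize}

Three observations follow from the definitions. We have $N_E(I)\ge1$ exactly when $I$ meets $E$. Adding the midpoint of $I$ to the points in \eqref{eq:N} multiplies the product by at most $1/2$. A single arc with $d(x,I)\le|I|$ is long at $x$. In particular, a shortest closed arc joining points of two different hypotheses shows that
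\begin{equation}\label{eq:sep}
\Lambda\ge1/\pi,\qquad d(\Theta_b,\Theta_{b'})\ge1/\Lambda\quad(b\ne b').
\end{equation}
All our upper estimates for $\lambda$ use the following lemma.

\begin{lemma}\label{lem:sum}
Let $0<\Delta\le d(x,E)$ and $s\ge0$, and let $\omega\colon\T\to[0,\infty]$ be measurable. Suppose that $N_E(I)\le s|I|+\omega(t)$ for every arc $I$ meeting $E$ and every $t\in I$. Then
\[
\lambda(x,E)\le s+16\int_\T\frac{\omega(t)\,dt}{(\Delta+d(x,t))^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be long at $x$, and suppose that $N_E(I)\ge u|I|$ for all $I\in\mathcal I$, where $s<u<\infty$. Each $I\in\mathcal I$ meets $E$. Hence $\Delta$ and $d(x,t)$, for $t\in I$, are both at most $|I|+d(x,I)$. Also $\omega\ge(u-s)|I|$ on $I$. The integral is therefore at least
\[
\sum_{I\in\mathcal I}\frac{(u-s)|I|^2}{4(|I|+d(x,I))^2}\ge\frac{u-s}{16}.\qedhere
\]
\end{proof}

\section{Quantum Composite Hypothesis Testing}

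This section proves Theorem~\ref{thm:main}, starting with the lower bound.

\subsection{The lower bound}

Counting degrees would lose the factor $1/\gamma$, so we track growth off the real line.

\begin{lemma}\label{lem:growth}
Let $f(\theta)$ be the probability that a $T$-query algorithm gives a fixed output. Then $f$ is a trigonometric polynomial and, for real $\theta$ and $y$,
\[
|f'(\theta)|\le4\gamma T,\qquad |f(\theta+iy)|\le\exp(4\gamma T\sinh|y|).
\]
\end{lemma}

\begin{proof}
Each query has the form $O(\theta)=O_{-1}e^{-i\theta}+O_0+O_1e^{i\theta}$ with $\|O_{\pm1}\|\le\gamma$, and is unitary for real $\theta$. Thus $\|O'(\theta)\|\le2\gamma$ and
\[
\|O(\theta+iy)\|\le1+\gamma|e^y-1|+\gamma|e^{-y}-1|=1+2\gamma\sinh|y|.
\]
The final state $\psi$ is a vector-valued trigonometric polynomial with $\|\psi'(\theta)\|\le2\gamma T$ and $\|\psi(\theta+iy)\|\le\exp(2\gamma T\sinh|y|)$. Both claims follow from $f(z)=\bra{\psi(\bar z)}\Pi\ket{\psi(z)}$, where $\Pi$ is the projection for the given output.
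\end{proof}

In the next two lemmas, $\tau\ge1$ and $f$ is a trigonometric polynomial with
\begin{equation}\label{eq:type}
0\le f\le1\text{ on }\R,\qquad|f(\theta+iy)|\le e^{\tau|y|}\quad\text{for }|y|\le4\pi .
\end{equation}

\begin{lemma}\label{lem:local}
If $f\le\delta$ on $E$, then $N_E(I)\le44\tau|I|+1+11\log(1/f(t))$ for every arc $I$ and every $t\in I$.
\end{lemma}

\begin{proof}
Assume $f(t)>0$, and view $I$ as a real interval. The function $g(u)=e^{-4\tau|I|}f(t+4|I|u)$ has modulus at most $1$ on the closed unit disc. Write $g(0)=e^{-M}$, so that $M=4\tau|I|+\log(1/f(t))$.

Let $u_1,\dots,u_m$ be the zeros of $g$ in $|u|\le1/2$, with multiplicity, and put $\beta(u)=\prod_j(u-u_j)/(1-\bar u_ju)$. The maximum principle gives $|g/\beta|\le1$ on the disc. Evaluating at $0$ gives $e^{-M}\le2^{-m}$. The function $-\log|g/\beta|$ is nonnegative and harmonic in $|u|<1/2$, and is at most $M$ at $0$. By Harnack's inequality it is at most $3M$ for $|u|\le1/4$.

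Let $a_j$ be the point of $\overline I$ nearest to the complex number $t+4|I|u_j$. For $\theta\in I$ and $u=(\theta-t)/(4|I|)$, we have $|u|\le1/4$, $|u-u_j|\ge|\theta-a_j|/(4|I|)$ and $|1-\bar u_ju|\le2$. Hence
\[
f(\theta)\ge|g(u)|\ge e^{-3M}8^{-m}\prod_j\frac{|\theta-a_j|}{|I|}\ge e^{-6M}\prod_j\frac{|\theta-a_j|}{|I|}.
\]
Adding $\lceil6M/\log2\rceil$ copies of the midpoint yields \eqref{eq:N}. The number of points is at most $1+7M/\log2\le1+11M$.
\end{proof}

\begin{lemma}\label{lem:logint}
If $f(x)\ge2/3$, then $\displaystyle\int_\T\frac{\log(1/f(t))}{(1/\tau+d(x,t))^2}\,dt=O(\tau)$.
\end{lemma}

\begin{proof}
Cauchy's estimate on discs of radius $1/\tau$ gives $|f'(z)|\le e^2\tau\le8\tau$ for $|\operatorname{Im}z|\le1/\tau$. So $|f(x+ir)|\ge1/3$ for $r=1/(24\tau)$. Apply the Poisson inequality to $\log|f|$ in the strip $0<\operatorname{Im}z<\pi$, where $f$ is bounded. The upper edge has harmonic measure $r/\pi$ at $x+ir$, and $\log|f|\le\pi\tau$ there. Thus
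\[
-\log3\le\tau r+\frac1{2\pi}\int_\R\frac{\sin r}{\cosh u-\cos r}\,\log f(x+u)\,du .
\]
Since $\log f\le0$, we may restrict the integral to $|u|\le\pi$. There $\cosh u-\cos r\le2(r+|u|)^2\le2(1/\tau+|u|)^2$, and $\sin r\ge r/2$. The integral in the statement is therefore at most $(8\pi/r)(\log3+\tau r)=O(\tau)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take a $T$-query test, a label $b$ and a point $x\in\Theta_b$. Let $f$ be the probability of output $b$. Then $f(x)\ge2/3$, and $f\le\delta\le1/3$ on $E_b$. Lemma~\ref{lem:growth} gives $12\gamma T\,d(x,E_b)\ge1$.

Put $\tau=\gamma T\sinh(4\pi)/\pi\ge12\pi\gamma T$. Then $d(x,E_b)\ge1/\tau$, and $\tau\ge1$ because $d(x,E_b)\le\pi$. Lemma~\ref{lem:growth} and the convexity of $\sinh$ give \eqref{eq:type}. By Lemma~\ref{lem:local}, we may apply Lemma~\ref{lem:sum} with $\Delta=1/\tau$, $s=44\tau$ and $\omega=1+11\log(1/f)$. Lemma~\ref{lem:logint} then gives $\lambda(x,E_b)=O(\tau)$. Hence $\Lambda=O(\gamma T)$.
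\end{proof}

\subsection{Peak polynomials}

For the rest of this section, assume $\Lambda<\infty$ and put $n=\lceil20\Lambda\rceil$. By \eqref{eq:sep}, $n=O(\Lambda)$.

\begin{proposition}\label{prop:peak}
Let $x\in\Theta_b$ and $E=E_b$, and let $c\in\T$ satisfy $d(x,c)\le2d(c,E)$. There is a polynomial $V$ of degree $O(n)$ such that
\[
V(e^{ic})=1,\qquad|V(e^{i\theta})|\le2\ \text{ on }\T,\qquad|V(e^{i\theta})|\le2\delta(\theta)\ \text{ on }E .
\]
\end{proposition}

We will construct a rational function with these properties, and cancel its poles using the next lemma.

\begin{lemma}\label{lem:blaschke}
Let $B$ be a finite Blaschke product with $|B'|\le\nu$ on the unit circle, where $\nu\ge1$. There is a polynomial $V_0$ of degree $O(\nu)$ that vanishes at the zeros of $B$, with multiplicity, and satisfies $V_0(1)=1$ and $|V_0|\le2$ on the circle.
\end{lemma}

\begin{proof}
By Jackson's theorem, there are a positive integer $m=O(\nu)$ and a trigonometric polynomial $p$ of degree at most $m$ with $|B-p|\le1/5$ on the circle. We work in the Hardy space $H^2$, whose norm is the $\ell_2$ norm of the Taylor coefficients. Let $P$ and $P'$ be the orthogonal projections onto $(BH^2)^\perp$ and $z^{2m}H^2$.

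If $\psi\in z^mH^2$, then $B\bar p\psi\in BH^2$, so
\[
\|P\psi\|\le\|(1-B\bar p)\psi\|\le\|\psi\|/5 .
\]
In particular, $\|PP'P\|=\|PP'\|^2\le1/25$. Define
\[
F=\frac1m\sum_{j=m}^{2m-1}z^j,\qquad y=(\Id-PP'P)^{-1}PF,\qquad W=F-(\Id-P')y .
\]
Then $Py=y$ and $\|y\|\le\frac{25}{24}\cdot\frac15\,m^{-1/2}$. Moreover $PW=PF-(\Id-PP'P)y=0$. So $W$ is a polynomial of degree less than $2m$ that lies in $BH^2$. On the circle, Cauchy--Schwarz gives $|W-F|\le\sqrt{2m}\,\|y\|<1/3$. Since $F(1)=1$ and $|F|\le1$ there, we can take $V_0=W/W(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peak}]
Rotate so that $c=0$. By \eqref{eq:sep}, $d(0,E)\ge d(x,E)/3>0$.

\emph{Step 1: choosing the zeros.}
Partition $\T\setminus\{0\}$ into the \emph{blocks} $(\pi2^{-j},\pi2^{1-j}]$ and $(-\pi2^{1-j},-\pi2^{-j}]$, $j\ge1$. For a block $A$ and $t\in\overline A$, we have $|A|\le d(t,0)\le2|A|$. We consider only the finitely many blocks that meet $E$. Each of them satisfies $d(x,0)\le4|A|$.

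Call an arc $I$ \emph{heavy} if $N_E(I)>n|I|$. We claim that no block $A$ is heavy. Take an arc $A'\supseteq A$ of length $\min\{5|A|,\pi\}$. Then $d(x,A')\le|A'|$, so $m=N_E(A')\le5\Lambda|A|$. Move the $m$ corresponding points to their nearest points in $\overline A$. This does not increase their distances to points of $A$. Normalizing by $|A|$ instead of $|A'|$ costs a factor at most $5^m$, which $3m$ copies of the midpoint compensate. So $N_E(A)\le4m\le n|A|$, as claimed.

Starting from each block, process an arc $J$ as follows. If $J$ misses $E$, discard it. If one of its two half-open halves is heavy, keep it. Otherwise, process both halves. No processed arc is heavy. Every arc shorter than $1/n$ that meets $E$ is heavy, so the procedure terminates. Let $\mathcal J_A$ be the family of arcs kept inside $A$. The kept arcs are disjoint and cover $E$.

Choose one heavy half $I$ of each kept arc $J$. These halves do not form a long family at $x$, because $n>\Lambda$. For $J\in\mathcal J_A$ we have $|I|+d(0,I)\le2|A|$, and hence $|I|+d(x,I)\le6|A|$. Since $|I|=|J|/2$, we get
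\begin{equation}\label{eq:short}
\sum_A\sum_{J\in\mathcal J_A}\frac{|J|^2}{|A|^2}\le36 .
\end{equation}
For each kept arc $J$, fix a multiset $Z_J\subset\overline J$ of at most $n|J|$ points satisfying \eqref{eq:N}. Let $Z$ be the disjoint union of these multisets.

\emph{Step 2: choosing the heights of the poles.}
For a block $A$ and $s,t\in\T$, define
\[
h_A(t)=\max_{J\in\mathcal J_A}\frac{|J|^3}{(|J|+d(t,J))^2},\qquad
\Psi_A(s,t)=\frac{h_A(s)}{(h_A(s)+d(s,t))^2}.
\]
The function $h=h_A$ is positive and $2$-Lipschitz. It satisfies $h\le|A|$ everywhere, $h\ge|J|$ on $\overline J$ for $J\in\mathcal J_A$, and $\int_\T h\le3\sum_{J\in\mathcal J_A}|J|^2$. For $a\in Z_J$ with $J\in\mathcal J_A$, put $h_a=h_A(a)$. We claim that
\begin{equation}\label{eq:marc}
\sum_{a\in Z}\frac{h_a}{(h_a+d(a,t))^2}=O(n)\qquad\text{for all }t\in\T .
\end{equation}

If $a,s\in\overline J$, then $h(a)$ and $h(s)$ are within a factor $3$ of each other, and $h(s)+d(s,t)\le4(h(a)+d(a,t))$. So $\Psi_A(a,t)\le48\Psi_A(s,t)$. Average over $s\in J$ and use $\#Z_J\le n|J|$. This bounds the sum in \eqref{eq:marc} by $48n\sum_A\int_A\Psi_A(s,t)\,ds$.

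If $d(t,A)\ge|A|/2$, then $\int_A\Psi_A(s,t)\,ds\le4|A|^{-2}\int_\T h_A$. By \eqref{eq:short}, these integrals total at most $12\cdot36$.

Every other block satisfies $|A|/2<d(t,0)<5|A|/2$, so there are at most six of them. Fix one, write $\rho=d(s,t)$, and let $J$ attain the maximum defining $h(s)$. Since $|J|+d(s,J)\ge h(s)$,
\[
h(t)\ge\frac{|J|^3}{(|J|+d(s,J)+\rho)^2}
=h(s)\Bigl(1+\frac{\rho}{|J|+d(s,J)}\Bigr)^{-2}
\ge\frac{h(s)^3}{(h(s)+\rho)^2}.
\]
The Lipschitz bound also gives $h(t)+\rho\le3(h(s)+\rho)$. Therefore
\[
\Psi_A(s,t)\le\frac{h(t)^{1/3}}{(h(s)+\rho)^{4/3}}\le\frac{3^{4/3}h(t)^{1/3}}{(h(t)+\rho)^{4/3}} .
\]
The integral of the right side over $s$ is at most $6\cdot3^{4/3}$. This proves \eqref{eq:marc}.

\emph{Step 3: the rational function.}
The map $\zeta(z)=i(1+z)/(1-z)$ takes the unit disc onto the upper half-plane, and $\zeta(e^{i\theta})=-\cot(\theta/2)$. For $a\in Z$, put $\zeta_a=-\cot(a/2)$ and $\eta_a=h_a/\sin^2(a/2)$, and define
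\[
R_a(z)=\frac{\zeta(z)-\zeta_a}{\zeta(z)-\zeta_a-i\eta_a},\qquad
B_a(z)=\frac{\zeta(z)-\zeta_a-i\eta_a}{\zeta(z)-\zeta_a+i\eta_a}.
\]
Here $B_a$ is a Blaschke factor. The function $R_a$ is a M\"obius map with $R_a(1)=1$, and its pole is the zero of $B_a$. Set
\[
u=\Bigl|\sin\frac{\theta-a}2\Bigr|,\qquad v=h_a\Bigl|\frac{\sin(\theta/2)}{\sin(a/2)}\Bigr| .
\]
We have $|\zeta(e^{i\theta})-\zeta_a|=u/|\sin(\theta/2)\sin(a/2)|$ and $\frac{d}{d\theta}\zeta(e^{i\theta})=1/(2\sin^2(\theta/2))$. Substituting gives
\[
|R_a(e^{i\theta})|=\frac{u}{\sqrt{u^2+v^2}}\le1,\qquad|B_a'(e^{i\theta})|=\frac{h_a}{u^2+v^2}.
\]

Note that $d(\theta,a)/\pi\le u\le d(\theta,a)/2$. If $d(\theta,0)\ge d(a,0)/2$, then $v\ge h_a/2$. Otherwise $d(\theta,a)\ge d(a,0)/2\ge h_a/2$. In both cases $(h_a+d(\theta,a))^2\le9\pi^2(u^2+v^2)$. By \eqref{eq:marc}, the product $B=\prod_{a\in Z}B_a$ has $|B'|=O(n)$ on the circle.

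Take $V_0$ from Lemma~\ref{lem:blaschke} and put $V=V_0\prod_{a\in Z}R_a$. The poles cancel, so $V$ is a polynomial of degree $O(n)$. It has $V(1)=1$ and $|V|\le2$ on the circle. Finally, let $\theta\in E$ lie in the kept arc $J$. For $a\in Z_J$ we have $d(\theta,0)\ge d(a,0)/2$, so $v\ge h_a/2\ge|J|/2$. Thus $|R_a(e^{i\theta})|\le u/v\le d(\theta,a)/|J|$. Now \eqref{eq:N} gives $|V(e^{i\theta})|\le2\delta(\theta)$.
\end{proof}

\subsection{The upper bound}

Let $\sigma$ be the periodic function with $\sigma(\theta)=(\pi-\theta)/(2\pi)$ on $(0,2\pi)$. It jumps by $1$ at $0$. A peak polynomial yields an approximation of $\sigma$ that is accurate wherever the polynomial is small.

\begin{lemma}\label{lem:saw}
Let $\ell\ge1$ be an integer, and let $V$ be a polynomial of degree at most $\ell$ with $|V(1)|=1$. There is a real trigonometric polynomial $q$ of degree at most $3\ell$ such that
\[
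|q(\theta)-\sigma(\theta)|\le\frac{\pi|V(e^{i\theta})|}{\ell^2d(\theta,0)^2}\qquad(\theta\ne0).
\]
\end{lemma}

\begin{proof}
Replace each factor $z-w$ of $V$ with $|w|>1$ by $1-\bar wz$. This preserves $|V|$ on the circle and puts all zeros in the closed disc. Consequently $|V(1/r)|\ge1$ for $0<r\le1$. The polynomial $W(z)=\ell^{-1}V(z)\sum_{j=\ell}^{2\ell-1}z^j$ then satisfies $|W(1/r)|\ge r^{-\ell}$. Define
\[
p(z)=\int_0^1\frac{z}{1-rz}\Bigl(1-\frac{W(z)}{W(1/r)}\Bigr)dr .
\]
For each $r\in(0,1]$, the integrand is a polynomial in $z$ of degree at most $3\ell$. Its coefficients are continuous in $r$. They stay bounded as $r\to0$, since the integrand does so on $|z|=1$. Hence $p$ is a polynomial of degree at most $3\ell$.

For $z=e^{i\theta}\ne1$, the integral $\int_0^1z(1-rz)^{-1}dr=-\log(1-z)$ has imaginary part $\pi\sigma(\theta)$. Also $|1-rz|\ge|1-z|/2$ and $|W(z)|\le2|V(z)|/(\ell|1-z|)$. So
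\[
|p(z)+\log(1-z)|\le\frac{2|W(z)|}{|1-z|}\int_0^1r^\ell\,dr\le\frac{4|V(z)|}{\ell^2|1-z|^2}.
\]
Take $q(\theta)=\pi^{-1}\operatorname{Im}p(e^{i\theta})$ and use $|1-z|\ge2d(\theta,0)/\pi$.
\end{proof}

The next lemma uses a linear combination of unitaries \cite{CW12} and exact amplitude amplification \cite{BHMT02}.

\begin{lemma}\label{lem:phase}
The gate $\diag(1,e^{i\theta})$ can be implemented exactly with $O(1/\gamma)$ queries to $U(\theta)$.
\end{lemma}

\begin{proof}
Replacing $U$ by $U^\dagger$ if necessary, assume $\|U_1\|=\gamma$. Choose unit vectors with $U_1\ket v=\gamma\ket u$. The coefficient of $e^{2i\theta}$ in $U^\dagger U=\Id$ gives $U_{-1}^\dagger U_1=0$, so $\bra uU_{-1}=0$. Thus $\bra uU(\theta)\ket v=\gamma e^{i\theta}+\mu$ for a known $\mu$ with $|\mu|\le\|U_0\|\le1$.

So there are a one-query unitary $G_0$ and a fixed unitary $G_1$ whose $\bra0\cdot\ket0$ entries are $\gamma e^{i\theta}+\mu$ and $-\mu$. Selecting between them with a qubit conjugated by Hadamard gates gives the entry $\gamma e^{i\theta}/2$. Let $j=O(1/\gamma)$ be odd with $\sin(\pi/2j)\le\gamma/2$. Rotating one more ancilla gives a one-query unitary $G$ with $\bra0G\ket0=e^{i\theta}\sin(\pi/2j)$.

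The operator $G(2\ket0\bra0-\Id)G^\dagger(\Id-2\ket0\bra0)$ rotates $G\ket0$ toward $e^{i\theta}\ket0$ by the angle $\pi/j$. After $(j-1)/2$ applications, the state is exactly $e^{i\theta}\ket0$. Controlling this whole circuit on a qubit gives the required gate and restores the ancillas.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Step 1: the cuts.}
By \eqref{eq:sep}, the closures $\overline{\Theta_b}$ are at distance at least $20/n$ from each other. A \emph{cut} is the midpoint of a component of $\T\setminus\overline{\Theta_*}$ whose endpoints lie in two different closures. Each cut is at distance at least $1/n$ from $\Theta_*$ and from every other cut.

Let $c$ be a cut between $\overline{\Theta_b}$ and $\overline{\Theta_{b'}}$. Since $d(c,\Theta_b)=d(c,\Theta_*)>0$, some $x\in\Theta_b$ has $d(x,c)\le2d(c,E_b)$. The same holds for $b'$, and $E_b\cup E_{b'}=\Theta_*$. Multiplying the two polynomials from Proposition~\ref{prop:peak} gives a polynomial $V_c$ of degree $O(n)$ with
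\[
V_c(e^{ic})=1,\qquad|V_c(e^{i\theta})|\le4\ \text{ on }\T,\qquad|V_c(e^{i\theta})|\le4\delta(\theta)\ \text{ on }\Theta_* .
\]

\emph{Step 2: approximating the label.}
Let $e_0,\dots,e_{k-1}$ be the standard basis of $\R^k$. If $\theta$ is not a cut, it has a unique nearest set $\overline{\Theta_b}$, and we put $\chi(\theta)=e_b$. The function $\chi$ is constant between consecutive cuts. Its jumps $\xi_c$ have norm $\sqrt2$ and sum to zero. Hence $\chi(\theta)=\chi_0+\sum_c\xi_c\,\sigma(\theta-c)$ for a constant vector $\chi_0$.

Let $\ell=Kn$, where $K$ is a large absolute integer fixed below, so that every $V_c$ has degree at most $\ell$. Replace each $\sigma(\theta-c)$ by the approximation that Lemma~\ref{lem:saw} gives for $V_c(e^{ic}z)$. We obtain a trigonometric polynomial $g\colon\T\to\R^k$ of degree at most $3\ell$.

Suppose that $\theta$ is at distance at least $\rho$ from all cuts, where $0<\rho\le1/n$. Then $\sum_cd(\theta,c)^{-2}\le2\sum_{j\ge1}(j\rho)^{-2}\le4/\rho^2$, so
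\[
\|g(\theta)-\chi(\theta)\|\le\frac{18}{(\ell\rho)^2}\max_c|V_c(e^{i\theta})| .
\]
Taking $\rho=1/n$ gives
\begin{equation}\label{eq:approx}
\|g(\theta)-e_b\|\le72\,\delta(\theta)/K^2\qquad(\theta\in\Theta_b).
\end{equation}
Taking $\rho=1/(6\ell)$ gives $\|g\|\le3000$ at all points at distance at least $1/(6\ell)$ from the cuts. Every point is within $1/(6\ell)$ of such a point. Bernstein's inequality yields $\|g\|_\infty\le3000+\|g\|_\infty/2$. So $\|g\|_\infty\le D:=6000$, independently of $K$.

\emph{Step 3: normalization.}
Fix an odd $j$ with $D\sin(\pi/2j)\le1$, and let $S_j$ be the odd polynomial with $S_j(\sin\alpha)=\sin j\alpha$. Define a polynomial $p$ by $r\,p(r^2)=S_j(r\sin(\pi/2j))$, and put $\Phi(v)=p(\|v\|^2)\,v$. The map $\Phi$ fixes unit vectors and sends the ball of radius $D$ into the unit ball. On that ball its Lipschitz constant is at most $C_0=\max_{[0,D^2]}(|p|+2D^2|p'|)$, which depends on neither $k$ nor $K$.

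Choose $K$ with $K^2\ge144C_0$. Then $\phi=\Phi\circ g$ is a trigonometric polynomial of degree $m=O(n)$ with $\|\phi\|\le1$. By \eqref{eq:approx}, $\phi_b(\theta)^2\ge(1-\delta(\theta)/2)^2\ge1-\delta(\theta)$ on $\Theta_b$.

\emph{Step 4: the algorithm.}
Write $z=e^{i\theta}$. By Fej\'er--Riesz, $1-\|\phi\|^2=|P(z)|^2$ with $\deg P\le2m$. So $v(z)=(z^m\phi,P(z))$ is a $\mathbb C^{k+1}$-valued polynomial of degree at most $2m$, with norm $1$ on the circle.

Suppose that $v=\sum_{s=0}^rv_sz^s$ with $r\ge1$ and $v_r\ne0$. The coefficient of $z^r$ in $\|v\|^2=1$ gives $v_0\perp v_r$. Let $\Pi$ project onto $v_r$. Then $\tilde v=(\Id-\Pi+z^{-1}\Pi)v$ is a polynomial of degree less than $r$ with norm $1$ on the circle, and $v=(\Id-\Pi+z\Pi)\tilde v$. The last operator uses one gate $\diag(1,z)$. By induction, $v(z)$ can be prepared with at most $2m$ such gates.

Measure this state in the standard basis, and answer arbitrarily on the extra outcome. This is a test. By Lemma~\ref{lem:phase}, it makes $O(m/\gamma)=O(\Lambda/\gamma)$ queries.
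\end{proof}

\section{Applications}

It remains to estimate $\Lambda$ in examples. For constant $\delta$, put $L=\lceil\log_2(1/\delta)\rceil$, with $L=\infty$ if $\delta=0$. Using copies of the midpoint, or the points of $E\cap I$ themselves, gives
\begin{equation}\label{eq:triv}
N_E(I)\le\min\{L,\#(E\cap I)\}.
\end{equation}
For well-spaced points this estimate can be reversed.

\begin{lemma}\label{lem:spaced}
Let $0<\kappa\le1$. If $E\cap I$ contains $m\ge1$ points at mutual distances at least $\kappa|I|/m$, then $N_E(I)=\Omega_\kappa(\min\{m,L\})$.
\end{lemma}

\begin{proof}
Put $r=\min\{m,L\}$. We may assume $r\ge2$ and rescale to $|I|=1$. Taking every $\lfloor m/r\rfloor$-th point gives $x_1<\dots<x_r$ with gaps at least $\kappa/(2r)$. For a monic $p$ of degree $r-1$, Lagrange interpolation gives
\[
1=\sum_s\frac{p(x_s)}{\prod_{t\ne s}(x_s-x_t)}
\le\frac{(4r/\kappa)^{r-1}}{(r-1)!}\max_s|p(x_s)|
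\le(4e/\kappa)^{r-1}\max_s|p(x_s)| .
\]
Fix an integer $j$ with $2^j>4e/\kappa$, and suppose that $jN_E(I)\le r-1$. Repeat each point in \eqref{eq:N} $j$ times and pad with midpoints. This gives a monic $p$ of degree $r-1$ with $|p(x_s)|\le\delta^j\le2^{-j(r-1)}$ for all $s$, a contradiction. So $N_E(I)\ge r/j$.
\end{proof}

\subsection{Thin alternatives}\label{sec:cap}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
If $m$ points satisfy \eqref{eq:N} for $E=\Theta_1$, then $(\kappa/|I|)^m\le\delta$. Hence $N_{\Theta_1}(I)\ge\log(1/\delta)/\log(|I|/\kappa)$. The family $\{I\}$ is long at any $x\in\Theta_0\cap I$, so Theorem~\ref{thm:main} applies.
\end{proof}

For the Cantor set in Table~\ref{tab}, take $I=[0,2\epsilon]$; the capacity is a positive constant times $\epsilon$.

To recover \eqref{eq:LW} when $0<|S|\le\pi/2$, take an arc of length $2|S|$ meeting $\Theta_0$. At least half of it lies in $\Theta_1$, so $\kappa\ge|I|/8$ and $Q=\Omega(\log(1/\delta)/(\gamma|S|))$. The remaining range $1/3<\delta<1/2$ needs only Lemma~\ref{lem:growth}. Indeed, $d(\Theta_0,\Theta_1)\le|S|/2$ gives $2\gamma T|S|\ge1-2\delta\ge\frac13\log\frac{1-\delta}\delta$.

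\subsection{Tolerant phase discrimination}

\begin{proof}[Proof of Corollary~\ref{cor:tol}]
The lower bound follows from \eqref{eq:sep} and from Corollary~\ref{cor:cap} with $I=[0,2\epsilon]$ and $\kappa=\eta/2$.

For the upper bound, by symmetry we may take $x\in\Theta_0$ and $E=\Theta_1$. Let $I$ meet $E$, and let $t\in I$. If $d(t,E)\ge\sqrt{\eta\epsilon}$, then $|I|\ge\sqrt{\eta\epsilon}$. Each copy of the midpoint of $E\cap I$ then contributes a factor at most $\sqrt{\eta/\epsilon}$ to \eqref{eq:N}, so $N_E(I)\le1+2L/\log_2(\epsilon/\eta)$. The remaining $t$ form a set of measure at most $4\sqrt{\eta\epsilon}$, and for them we use $N_E(I)\le L$. Lemma~\ref{lem:sum} with $s=0$ and $\Delta=\epsilon/2$ gives
\[
\lambda(x,E)=O\Bigl(\frac1\epsilon\Bigl(1+\frac L{\log(\epsilon/\eta)}+L\sqrt{\eta/\epsilon}\Bigr)\Bigr).
\]
The last term is at most a constant times the middle one.
\end{proof}

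\subsection{Sub-logarithmic dependence on the error}

\begin{proof}[Proof of Corollary~\ref{cor:pow}]
Put $E=\Theta_1$, $m=\min\{M,L\}$, $\rho=(m/M)^a$ and $\kappa=a2^{1-1/a}$. We show that $\Lambda=\Theta_a(m/\rho)$. By the mean value theorem, the points of $E$ in $[0,2\rho]$ are at least $\kappa\rho/m$ apart. The arc $[0,\rho]$ contains $m$ of them, so Lemma~\ref{lem:spaced} gives the lower bound.

By \eqref{eq:triv}, $N_E(I)\le m$ for every arc. If $I$ contains a point $t$ with $d(t,0)\le\rho$, then either $|I|\ge\rho$ or $I\subseteq[-2\rho,2\rho]$. In both cases $N_E(I)\le1+m|I|/(\kappa\rho)$. Apply Lemma~\ref{lem:sum} with $s=m/(\kappa\rho)$ and $\Delta=M^{-a}$, taking $\omega=1$ on $[-\rho,\rho]$ and $\omega=m$ elsewhere. This gives $\lambda(0,E)=O_a(m/\rho+M^a)$. For $y\in E$, the same lemma with $s=0$ and $\omega=1$ gives $\lambda(y,\{0\})\le32M^a$. Finally, $M^a\le m/\rho$.
\end{proof}

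\subsection{$\ell_2$-closeness testing at finite precision}\label{sec:l2}

In purified query access, a distribution is given by a unitary that prepares a state whose measurement samples from it.

\begin{corollary}
Let $M\ge2$ be even and $0<\epsilon\le1/8$. With purified query access, distinguishing $p=q$ from $\|p-q\|_2\ge\epsilon$ with error $\delta\le1/3$ needs $\Omega(\min\{M,\log(1/\delta)/\epsilon\})$ queries, even when all probabilities are multiples of $1/M$.
\end{corollary}

\begin{proof}
We restrict the hard family of \cite{LW26}. There $p=(1/2,1/2)$, and $q=(\cos^2(\theta/2),\sin^2(\theta/2))$ is prepared by a phase gate between two Hadamard gates. Put $m=\lceil\epsilon M\rceil$, so that $2m-1\le M/2$. Take
\[
\Theta_0=\{\pi/2\},\qquad\Theta_1=\{\pi/2+\arcsin(2j/M):m\le j<2m\}.
\]
On $\Theta_1$ we have $q=(1/2-j/M,1/2+j/M)$, so $\|p-q\|_2\ge\epsilon$. These $m$ phases are at least $2/M$ apart and lie in $[\pi/2,\pi/2+2\pi m/M]$. Lemma~\ref{lem:spaced} gives $\Lambda=\Omega(\min\{M,LM/m\})$. Since either $m=1$ or $m\le2\epsilon M$, the claim follows.
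\end{proof}

For $M\ge\log(1/\delta)/\epsilon$, this matches the tester of \cite{LWL24} amplified by repetition.

\subsection{The structure of hard instances}\label{sec:struct}

\begin{corollary}
Let $\delta$ be arbitrary. For $x\in\Theta_b$, let $Q_x$ be the complexity of testing $\{x\}$ against $E_b$, with error $1/3$ at $x$ and error $\delta$ on $E_b$. Then $Q=\Theta(\sup_{x\in\Theta_*}Q_x)$.
\end{corollary}

\begin{proof}
A test for the full problem solves each subproblem, so $Q_x\le Q$. Conversely, Theorem~\ref{thm:main} gives $Q_x\ge c\lambda(x,E_b)/\gamma$ and $Q\le C\Lambda/\gamma$.
\end{proof}

One null point is therefore enough to certify hardness, but one arc is not. Let $\delta\equiv0$, $\Theta_0=\{0\}$ and $\epsilon=2^{-r}$. Let $\Theta_1$ consist of $2^j$ points in each of the arcs
\[
I_j=\bigl[2^j\epsilon,\ 2^j\epsilon(1+r^{-1/2})\bigr),\qquad0\le j<r .
\]
Each $I_j$ contributes at least $1/(4r)$ to the sum defining a long family at $0$. Hence $\Lambda\ge\sqrt r/\epsilon$. On the other hand, a single arc $I$ that is long at $0$ stays within distance $2|I|$ of $0$, so it contains at most $4|I|/\epsilon$ points of $\Theta_1$. A single arc that is long at a point of $\Theta_1$ and contains $0$ has length at least $\epsilon/2$. Single arcs thus certify only $O(1/\epsilon)$, and the families in the definition of $\Lambda$ are necessary.

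\end{document}
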